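\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\xb}{\bar{x}}
\newcommand{\ub}{\bar{u}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\fb}{\mathrm{fb}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Worst-Case Tracking Bounds for Contraction-Certified MPC With Gaussian Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case effect of sampling on the tracking error of contraction-certified sampling-based model predictive control (CS-MPC) with Gaussian perturbations and a zero-padded warm start. The existing finite-sample theorem needs a lower bound $q_{\min}$ on the weight normalizer, at least of order $q_{\min}^{-2}$ rollouts, and an assumed small-gain bound on the population input. We remove these conditions. Until the first exit from the certified domain, and apart from additive terms for the disturbances and backup inputs, the root-mean-square error decays at the nominal contraction rate to a level of order at most $\sigma(\sqrt m+\sqrt{\log(1+N_f)})$. Here $\sigma$ is the exploration scale and $m$ is the input dimension. The cost, the temperature, and the number $N_f\geq1$ of random rollouts are arbitrary. If $q_{\min}$ is known and all fallback inputs are accounted for separately, then $N_f$ can be replaced by $\min\{N_f,1/q_{\min}\}$. For sub-Gaussian prediction errors, we obtain a mission-level tube and an exit-probability bound. Explicit examples show that the cost-independent bound is optimal up to an absolute constant for all $N_f\geq2$, and asymptotically exact as $N_f\to\infty$ or $m\to\infty$.
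\end{abstract}

\section{Introduction}
\label{sec:introduction}

A robot that follows a planned trajectory often has to leave it for a short time, for instance to pass an obstacle that appears in the middle of a mission. Model predictive path integral (MPPI) control~\cite{williams2017} finds such maneuvers by weighting random rollouts, and it accepts discontinuous costs. The CS-MPC method of Nakka~\cite{nakka2026} closes a contracting feedback around each rollout and checks the selected input against a barrier condition. Its main guarantee~\cite[Theorem~1]{nakka2026} bounds the mean-square tracking error by comparing the weighted input with its population value. This comparison has three costs. First, it needs $N_f\geq2q_{\min}^{-2}\log(4/\eta_s)$ free rollouts, where $\eta_s\in(0,1)$. For a cost bounded by $J_{\max}$ and a temperature $\gamma$, the available value is $q_{\min}=e^{-J_{\max}/\gamma}$, so the required budget is exponential in $J_{\max}/\gamma$. Second, the distance between the population input and the feedback input is bounded by assumption. The constants in that assumption then set both the decay rate and the error floor. Third, the state is assumed to stay in the certified domain. Invariance is proved for bounded disturbances and bounded feedforward residuals, and otherwise only a margin based on Markov's inequality is offered.

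In this work, we bound the tracking error without a population input. The cost acts on the plant only by choosing among the perturbations that were drawn, and we compute how far such choices can move a contracting system. The main difficulty is the warm start. It stores each choice for up to $H$ steps and reveals it to all later choices. We handle this memory with a convex potential that measures the future effect of the stored plan.

Let $\rho<1$ be the contraction rate of the metric norm, $L$ the input sensitivity, and $\lambda\leq1$ the damping of the warm start. Throughout, the perturbations are Gaussian with covariance at most $\sigma^2I$, and the warm start is initialized and padded with zeros. Our contributions are the following:
\begin{enumerate}
\renewcommand{\labelenumi}{\alph{enumi})}
\item For every budget $N_f\geq1$, every weighting rule, and every sampled fallback, we prove that sampling adds at most
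\begin{equation}
L\sigma\Gamma\bigl(\sqrt m+1+2\sqrt{\log(1+N_f)}\bigr)
\label{eq:headline}
\end{equation}
to the root-mean-square (RMS) metric error until the first exit from the certified domain (Theorem~\ref{thm:main}). The initial error decays at the rate $\rho$, and the disturbances and backup inputs enter additively. The gain $\Gamma$ is explicit, and it is bounded uniformly in the horizon when $\lambda<1$.
\item We quantify the benefit of well-spread weights. For MPPI weights, with all fallbacks accounted for separately, a normalizer bound gives an error bound that is uniform in $N_f$ and grows only as $\sqrt{\log(1+1/q_{\min})}$. We also give a bound in terms of an almost-sure lower bound on the effective sample size.
\item For sub-Gaussian prediction errors, we derive a tube that holds over a mission of $N$ steps with probability $1-\delta$ and whose radius grows as $\sqrt{\log(N/\delta)}$. When the tube fits in the certified domain, staying in that domain becomes a conclusion (Corollary~\ref{cor:safety}). The tube also gives a lower bound on the budget needed for avoidance without the backup (Corollary~\ref{cor:budget}).
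\item We prove matching lower bounds for the sampling terms in the worst case over plants and weighting rules (Theorem~\ref{thm:lower}). On a scalar linear example, we show that the floor in~\cite[Theorem~1]{nakka2026} stays bounded away from zero as $\sigma\to0$, while our bound is $O(\sigma)$.
\end{enumerate}
Under the population hypotheses of~\cite{nakka2026}, we also recover its recursion with a smaller sampling term and no minimum budget (Proposition~\ref{prop:population}).

\subsection{Related Work}

Closed-loop guarantees for finite-sample MPPI are recent. Yoon and Kim treat linear systems~\cite{yoon2026lti} and nonlinear systems~\cite{yoon2026nl} by viewing MPPI as an approximation of a stabilizing controller. Their nonlinear result includes high-probability localization, and it needs a minimum sample count, a small-gain condition, and a warm start in a compact set. Lei, Ne\v{s}i\'c, and Pu~\cite{lei2026} prove semi-global practical recurrence for locally Lipschitz costs with a unique minimizer, at a small temperature and a large budget. Yan~\cite{yan2026} studies the warm start as a feedback path in linear-quadratic problems and bounds an exit probability by a multiple of $N/N_f$. These works concern MPPI without an embedded feedback, where the cost has to supply the stability, and our results do not apply there. We use the embedded feedback to obtain bounds that hold even when the sampled update is a poor approximation of its limit.

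Adding an optimized correction to a stabilizing feedback is standard in tube MPC~\cite{mayne2005}, and feedback has been used in robust MPPI~\cite{gandhi2021}. The closest work is~\cite{nakka2026}, from which we take the controller, the contraction certificate~\cite{lohmiller1998}, and the barrier argument. Liu, Jafarpour, and Chen~\cite{liu2024,liu2025} derive probabilistic tubes for nonlinear systems with sub-Gaussian noise using an averaged moment generating function. We use their technique for the prediction error. The sampled inputs need a different argument, because they are biased by the weights and correlated by the warm start.

The bias caused by one data-dependent selection is bounded through its entropy by Russo and Zou~\cite{russo2020}, and Gibbs averages of Gaussian processes are studied in~\cite{chu2025}. Our one-step estimates combine this entropy argument with the Gaussian comparison method of Chevet and Gordon~\cite{chevet1978,gordon1985}. Our potential replaces future choices by Gaussian noise, in the spirit of random playout in online learning~\cite{rakhlin2012}. We do not claim these tools as new. Our contribution is the closed-loop bound with its gains, along with the proof that these gains are optimal.

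\subsubsection*{Organization} Section~\ref{sec:problem} poses the problem, and Section~\ref{sec:prelim} collects the assumptions and Gaussian inequalities. Section~\ref{sec:method} describes the controller and its gains. Section~\ref{sec:main} contains the tracking and safety bounds, and Section~\ref{sec:examples} contains the lower bounds. Section~\ref{sec:conclusion} concludes.

\section{Problem Description}
\label{sec:problem}

In this section, we fix the model and the quantity to be bounded. As in~\cite{nakka2026}, the plant is
\begin{equation}
x_{k+1}=f(x_k,u_k^\star)+d_k,\qquad k=0,\ldots,N-1,
\label{eq:dyn}
\end{equation}
where $x_k\in\R^n$ and the applied input $u_k^\star$ lies in a compact convex set $\mathcal U\subset\R^m$. The prediction error $d_k$ collects the process noise, the actuator error, and the model error due to a persistent unknown parameter. It can be biased and correlated in time.

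A reference with $\xb_{k+1}=f(\xb_k,\ub_k)$, metrics $M_k\succ0$, and gains $K_k$ are given. We work in a Euclidean chart and write
\begin{equation*}
e_k:=x_k-\xb_k,\qquad
\V_k:=\|e_k\|_{M_k}^2=e_k^\top M_ke_k,\qquad
u_k^{\fb}(x):=\ub_k-K_k(x-\xb_k),
\end{equation*}
with $u_k^{\fb}:=u_k^{\fb}(x_k)$. The Euclidean norm and its operator norm are denoted by $\|\cdot\|$, and $\|Y\|_{L^2}:=(\E Y^2)^{1/2}$.

\begin{problem}[Tracking Under an Arbitrary Mission Cost]
\label{prob:main}
Given the contraction certificate, the exploration scale, the warm-start rule, and the sample budget, find the smallest bound on $\V_k$, in mean and with high probability, that is valid for all rollout costs.
\end{problem}

\section{Preliminaries}
\label{sec:prelim}

In this section, we state the standing assumptions and the three Gaussian inequalities that the proofs use.

\subsection{Information Structure and Certificate}

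Let $\F_k\subseteq\mathcal H_k\subseteq\F_{k+1}$ be the information before and after sampling at step $k$. The state, the warm-start mean, and the sampling covariances are $\F_k$-measurable. The perturbations, the weights, and the applied input are $\mathcal H_k$-measurable.

\begin{assumption}[Certificate]
\label{ass:cert}
There are Borel sets $\mathcal X_0,\ldots,\mathcal X_N$ and constants $\beta=\rho^2\in(0,1)$, with $\rho>0$, and $L>0$ such that, for $k<N$, $x\in\mathcal X_k$, and $u,u'\in\mathcal U$, we have $u_k^{\fb}(x)\in\mathcal U$ and
\begin{equation*}
\|f(x,u_k^{\fb}(x))-\xb_{k+1}\|_{M_{k+1}}\leq\rho\|x-\xb_k\|_{M_k},\qquad
\|f(x,u)-f(x,u')\|_{M_{k+1}}\leq L\|u-u'\|.
\end{equation*}
\end{assumption}

These inequalities are supplied by~\cite[Proposition~1 and Assumption~4]{nakka2026} on the part of the certified domain where the feedback is admissible. We do not assume that the state stays there. The first exit time is $\tau:=\min\{k\leq N\mid x_k\notin\mathcal X_k\}$, with $\tau=\infty$ if no exit occurs.

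\begin{assumption}[Prediction error]
\label{ass:noise}
Let $\bar d_k:=\E[d_k\mid\mathcal H_k]$ and $\widetilde d_k:=M_{k+1}^{1/2}(d_k-\bar d_k)$. On $\{k<\tau\}$:
\begin{enumerate}
\item[(a)] $\|\bar d_k\|_{M_{k+1}}\leq\mu_d$ and $\E[\|\widetilde d_k\|^2\mid\mathcal H_k]\leq\sigma_d^2$.
\item[(b)] $\E[\exp(y^\top\widetilde d_k)\mid\mathcal H_k]\leq\exp(s_d^2\|y\|^2/2)$ for all $y\in\R^n$.
\end{enumerate}
\end{assumption}

Part~(a) is the uniform version of~\cite[Assumption~9]{nakka2026}. Part~(b) is needed only for the high-probability statements. It holds when independent Gaussian process noise is added to bounded model and actuator errors.

\subsection{Gaussian Inequalities}

The symbols $g$ and $g'$ denote standard Gaussian vectors of the appropriate dimension, independent of each other and of everything else. The expectation $\E_g$ is over these vectors only.
\begin{enumerate}
\item[(G1)] If $F$ is $\ell$-Lipschitz, then $\E e^{\theta(F(g)-\E F(g))}\leq e^{\theta^2\ell^2/2}$ for all $\theta\in\R$~\cite[Theorem~5.5]{blm2013}.
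\item[(G2)] If $(X_i)$ and $(Y_i)$ are finite Gaussian families with $\E X_i=\E Y_i$ and $\operatorname{Var}(X_i-X_j)\leq\operatorname{Var}(Y_i-Y_j)$ for all $i,j$, then $\E\sup_iX_i\leq\E\sup_iY_i$. This is the Sudakov--Fernique inequality with equal means~\cite{vitale2000,chatterjee2005}. It extends to countable families by monotone convergence.
\item[(G3)] If $\varepsilon\sim\mathcal N(0,\Sigma)$ with $\Sigma\preceq\sigma^2I$ and $F$ is convex, then $F(0)\leq\E F(\varepsilon)\leq\E F(\sigma g)$. Both inequalities follow from Jensen's inequality, the second after adding an independent $\mathcal N(0,\sigma^2I-\Sigma)$ vector to $\varepsilon$.
\end{enumerate}
We write $\Lambda(y):=\sqrt{2\log(1+y)}$.

\section{The CS-MPC Update and Its Gains}
\label{sec:method}

In this section, we isolate the parts of~\cite[Algorithm~2]{nakka2026} that affect the plant, and we define the constants in our bounds.

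\subsection{Sampling Law and Warm Start}

At step $k$, the controller draws $\varepsilon_{i\mid k}^{(b)}\sim\mathcal N(0,\Sigma_{i\mid k})$ for $i=0,\ldots,H-1$ and $b=1,\ldots,N_f$, independently given $\F_k$. The covariances may adapt to the past, subject to $\Sigma_{i\mid k}\preceq\sigma^2I$ for a constant $\sigma>0$. These are the \emph{free} rollouts. The mean anchor has the index $b=0$ and $\varepsilon^{(0)}_{i\mid k}=0$, and the feedback anchor has no feedforward input. After simulating the rollouts, the controller chooses nonnegative weights $\omega_k^{\fb},\omega_k^{(0)},\ldots,\omega_k^{(N_f)}$ that sum to one. With $\Pi_{\mathcal U}$ denoting the Euclidean projection, the first inputs and the weighted input are
\begin{equation}
u_k^{(b)}:=\Pi_{\mathcal U}\bigl(u_k^{\fb}+\mu_{0\mid k}+\varepsilon_{0\mid k}^{(b)}\bigr),\qquad
u_k^{\mathrm{avg}}:=\omega_k^{\fb}\,\Pi_{\mathcal U}(u_k^{\fb})+\sum_{b=0}^{N_f}\omega_k^{(b)}u_k^{(b)}.
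\label{eq:inputs}
\end{equation}
With the damping $\lambda\in(0,1]$, the warm start is
\begin{equation}
\mu_{i-1\mid k+1}=\lambda\sum_{b=0}^{N_f}\omega_k^{(b)}\bigl(\mu_{i\mid k}+\varepsilon_{i\mid k}^{(b)}\bigr),\quad 1\leq i<H,\qquad
\mu_{H-1\mid k+1}=0,\qquad\mu_{\cdot\mid0}=0.
\label{eq:warm}
\end{equation}
The initial mean and the padding are not specified in~\cite{nakka2026}, and we take both to be zero.

Set $\nu_k:=1-\omega_k^{\fb}$ and $\pi_k^{(b)}:=\omega_k^{(b)}/\nu_k$. If $\nu_k=0$, put all the mass of $\pi_k$ on $b=0$. Then $(\pi_k^{(b)})_{b=0}^{N_f}$ is a probability vector, $\pi_k^{(b)}\geq\omega_k^{(b)}$, and
\begin{equation}
\mu_{i-1\mid k+1}=\lambda\nu_k(\mu_{i\mid k}+\xi_{i\mid k}),\qquad
\xi_{i\mid k}:=\sum_{b=1}^{N_f}\pi_k^{(b)}\varepsilon_{i\mid k}^{(b)},\qquad\nu_k\in[0,1].
\label{eq:normal}
\end{equation}
In~\eqref{eq:warm}, the feedback anchor pulls the mean toward zero. If it leaves the mean unchanged instead, then~\eqref{eq:normal} holds with $\nu_k=1$ and with $\omega_k^{\fb}$ added to the weight of $b=0$. All our results hold for both conventions.

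\subsection{Weights and Execution Layer}

\begin{definition}[Weight regimes and interventions]
\label{def:regimes}
We consider two regimes, whose conditions are imposed almost surely on $\{k<\tau\}$.
\begin{enumerate}
\item[(E)] The weights are arbitrary, and the effective sample size of the free rollouts is at least a constant $N_e\in[1,N_f]$:
\begin{equation*}
N_e\sum_{b=1}^{N_f}(\omega_k^{(b)})^2\leq\Bigl(\sum_{b=1}^{N_f}\omega_k^{(b)}\Bigr)^2.
\end{equation*}
We set $\mathcal C_k:=\operatorname{conv}\{u_k^{\fb},u_k^{(0)},\ldots,u_k^{(N_f)}\}$.
\item[(Z)] The free weights are proportional to $q_k(\varepsilon_{\cdot\mid k}^{(b)})$, where the function $q_k=e^{-J_k/\gamma}\in(0,1]$ is determined by $\F_k$, and $\E[q_k(\varepsilon^{(1)}_{\cdot\mid k})\mid\F_k]\geq q_{\min}\geq0$. We set $N_e:=1$, $N_q:=\min\{N_f,1/q_{\min}\}$ with $1/0=\infty$, and $\mathcal C_k:=\operatorname{conv}\{u_k^{\fb},u_k^{\mathrm{avg}}\}$.
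\end{enumerate}
In either regime, the \emph{intervention} and its accumulated effect are
\begin{equation}
\iota_k:=\one_{\{k<\tau\}}\operatorname{dist}(u_k^\star,\mathcal C_k),\qquad
I_k:=L\sum_{t<k}\rho^{k-1-t}\iota_t.
\label{eq:intervention}
\end{equation}
\end{definition}

Regime~(E) with $N_e=1$ always holds, and regime~(Z) with $q_{\min}=0$ holds for MPPI weights with any finite nonnegative cost. In regime~(E), the weighted input and all sampled fallbacks have $\iota_k=0$, so that only the backup contributes to $I_k$. In regime~(Z), every fallback can contribute.

On $\{k<\tau\}$, the projection fixes $u_k^{\fb}$ and is nonexpansive. Therefore,
\begin{equation}
\|u_k^\star-u_k^{\fb}\|\leq r_k+\iota_k,\qquad
r_k:=\begin{cases}
\max_{0\leq b\leq N_f}\|\mu_{0\mid k}+\varepsilon_{0\mid k}^{(b)}\|&\text{in regime (E)},\\[2pt]
\sum_{b=0}^{N_f}\pi_k^{(b)}\|\mu_{0\mid k}+\varepsilon_{0\mid k}^{(b)}\|&\text{in regime (Z)}.
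\end{cases}
\label{eq:residual}
\end{equation}
This inequality accounts for input saturation.

\subsection{Sampling Gains}

A batch drawn $j+1$ steps ago affects the present error through its $i$th entry with the coefficient $\lambda^i\rho^{j-i}$. For $j\geq0$, define
\begin{equation}
\eta_j^2:=\sum_{i=1}^{\min\{j,H-1\}}\lambda^{2i}\rho^{2(j-i)},\qquad
\widehat\eta_j^{\,2}:=\rho^{2j}+\eta_j^2,\qquad
\Gamma_\mu:=\sum_{j\geq0}\eta_j,\qquad
\Gamma:=\sum_{j\geq0}\widehat\eta_j.
\label{eq:gains}
\end{equation}
Both series converge because $\widehat\eta_j\leq\sqrt H\rho^{j-H+1}$. The noise gain $v$ and the selection gain $S$ are
\begin{equation}
v^2:=1+\frac1{N_e}\sum_{i=1}^{H-1}\lambda^{2i},\qquad
S:=\begin{cases}
\dfrac{\Lambda(N_f)}{1-\rho}+\Gamma_\mu\Lambda(N_f/N_e)&\text{in regime (E)},\\[8pt]
\Gamma\Lambda(N_q)&\text{in regime (Z)}.
\end{cases}
\label{eq:vS}
\end{equation}

\begin{lemma}[Size of the gains]
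\label{lem:gains}
We have
\begin{equation}
\sum_{j\geq0}\Bigl(\rho^{2j}+\frac{\eta_j^2}{N_e}\Bigr)=\frac{v^2}{1-\beta},\qquad
\frac{v}{\sqrt{1-\beta}}\leq\frac v{1-\rho}\leq\Gamma\leq\frac1{1-\rho}+\Gamma_\mu\leq\sqrt2\,\Gamma.
\label{eq:gain-relations}
\end{equation}
If $\lambda<1$, then $\Gamma\leq(1-\max\{\rho,\lambda\})^{-1}(1-\min\{\rho,\lambda\})^{-1/2}$ for every $H$.
\end{lemma}
\begin{IEEEproof}
The identity follows by summing over $j$ first, and $1-\rho\leq\sqrt{1-\rho^2}$ gives the first inequality. The number $\widehat\eta_j$ is the norm of the vector $(\lambda^i\rho^{j-i}\one_{\{i\leq j\}})_{i=0}^{H-1}$. These vectors sum to $(\lambda^i)_{i=0}^{H-1}/(1-\rho)$, so the triangle inequality gives $\Gamma\geq v/(1-\rho)$. The last two inequalities follow from $\widehat\eta_j\leq\rho^j+\eta_j\leq\sqrt2\,\widehat\eta_j$. Finally, let $a:=\max\{\rho,\lambda\}<1$ and $a':=\min\{\rho,\lambda\}$. By the Cauchy--Schwarz inequality,
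\begin{equation*}
\Gamma^2\leq\Bigl(\sum_ja^j\Bigr)\Bigl(\sum_ja^{-j}\widehat\eta_j^{\,2}\Bigr)
\leq\frac1{(1-a)(1-\rho^2/a)(1-\lambda^2/a)}\leq\frac1{(1-a)^2(1-a')}.
\end{equation*}
\end{IEEEproof}

\section{Finite-Sample Tracking and Safety for Arbitrary Costs}
\label{sec:main}

In this section, we prove the upper bounds. We first bound the effect of one batch on a convex function (Lemmas~\ref{lem:ess} and~\ref{lem:normalizer}). We then accumulate these effects through the warm start (Proposition~\ref{prop:residual}) and through the plant (Theorem~\ref{thm:main}).

\subsection{Concentration of One Weighted Batch}

In both lemmas, $\varepsilon^{(1)},\ldots,\varepsilon^{(N_f)}$ are independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma\preceq\sigma^2I$, $\varepsilon^{(0)}=0$, and $F$ is convex and $\ell$-Lipschitz. The case $\ell=0$ is trivial, so the proofs rescale to $\sigma=\ell=1$. In the first lemma, we let the weights be chosen in the worst possible way.

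\begin{lemma}[Weights with a given effective sample size]
\label{lem:ess}
For $N_e\in[1,N_f]$, let $T:=\{\pi\in\R_{\geq0}^{N_f}\mid\sum_b\pi_b\leq1,\ N_e\|\pi\|^2\leq(\sum_b\pi_b)^2\}$ and
\begin{equation*}
X:=\sup_{\pi\in T}F\Bigl(\sum_{b=1}^{N_f}\pi_b\varepsilon^{(b)}\Bigr)-\E F\bigl(\sigma g/\sqrt{N_e}\bigr).
\end{equation*}
Then $\log\E e^{\theta X}\leq\theta\ell\sigma\Lambda(N_f/N_e)+\theta^2\ell^2\sigma^2/(2N_e)$ for all $\theta\geq0$.
\end{lemma}
\begin{IEEEproof}
The variable $e^{\theta X}$ is a convex function of the stacked samples. By~(G3), we may assume that the samples are the columns of a standard Gaussian matrix $G$. Every $\pi\in T$ has $\|\pi\|\leq s:=N_e^{-1/2}$, so $X$ is $s$-Lipschitz in the Frobenius norm of $G$. By~(G1), it remains to prove $\E X\leq\Lambda(N_f/N_e)$.

Write $F(y)=\sup_j(a_j^\top y+a_{j,0})$ for a countable family with $\|a_j\|\leq1$. For $\pi$ in a countable dense subset of $T$, compare
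\begin{equation*}
X_{j,\pi}:=a_j^\top G\pi+a_{j,0},\qquad
Y_{j,\pi}:=s\,a_j^\top g+\|a_j\|\,\pi^\top g'+a_{j,0}.
\end{equation*}
The means agree. For two indices with slopes $a,a'$ and weights $\pi,\pi'$, the variance of the increment of the first family is
\begin{align*}
\|a\pi^\top-a'\pi'^\top\|_{\mathrm F}^2
&=\bigl\|\,\|a\|\pi-\|a'\|\pi'\bigr\|^2+2\bigl(\|a\|\|a'\|-a^\top a'\bigr)\pi^\top\pi'\\
&\leq\bigl\|\,\|a\|\pi-\|a'\|\pi'\bigr\|^2+s^2\|a-a'\|^2,
\end{align*}
because $\pi^\top\pi'\leq s^2$ and $0\leq2(\|a\|\|a'\|-a^\top a')\leq\|a-a'\|^2$. The last expression is the variance of the increment of the second family. Since $0\in T$ and $\|a_j\|\leq1$, we have $\sup Y_{j,\pi}\leq F(sg)+\sup_{\pi\in T}\pi^\top g'$. Thus~(G2) gives $\E X\leq\E\sup_{\pi\in T}\pi^\top g'$.

Every $\pi\in T$ has the form $p\bar\pi$, where $p\in[0,1]$ and $\bar\pi$ is a probability vector with $\|\bar\pi\|^2\leq1/N_e$. For $\vartheta>0$, two applications of Jensen's inequality give
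\begin{equation*}
\vartheta\,\bar\pi^\top g'\leq\log\sum_be^{\vartheta g'_b}+\sum_b\bar\pi_b\log\bar\pi_b
\leq\log\Bigl(\frac1{N_e}\sum_be^{\vartheta g_b'}\Bigr).
\end{equation*}
Hence $\vartheta\sup_{\pi\in T}\pi^\top g'\leq\log(1+N_e^{-1}\sum_be^{\vartheta g'_b})$. The expectation of the right-hand side is at most $\log(1+N_f/N_e)+\vartheta^2/2$. The choice $\vartheta=\Lambda(N_f/N_e)$ completes the proof.
\end{IEEEproof}

In the second lemma, we show that MPPI weights can exploit no more than about $1/q_{\min}$ samples, however many are drawn.

\begin{lemma}[Weights with a given normalizer]
\label{lem:normalizer}
Let $q$ be measurable with values in $(0,1]$ and $\E q(\varepsilon^{(1)})\geq q_{\min}\geq0$. Let $(\pi_0,\ldots,\pi_{N_f})$ be a random probability vector whose entries with $b\geq1$ are proportional to $q(\varepsilon^{(b)})$, and let
\begin{equation*}
X:=\sum_{b=0}^{N_f}\pi_bF(\varepsilon^{(b)})-\E F(\sigma g).
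\end{equation*}
Then $\log\E e^{\theta X}\leq\theta\ell\sigma\Lambda(N_q)+\theta^2\ell^2\sigma^2/2$ for all $\theta\geq0$.
\end{lemma}
\begin{IEEEproof}
Subtract a constant so that $\E F(g)=0$. For $b\geq1$, let $Q_b$ be the sum of $q(\varepsilon^{(b')})$ over the free indices $b'\neq b$. Since $q\leq1$, we have $\pi_b\leq1/(1+Q_b)$, and $Q_b$ is independent of $\varepsilon^{(b)}$. Convexity in the exponent gives $y^q\leq1-q(1-y)$ for $y\in(0,1]$, so that
\begin{equation*}
\E\frac1{1+Q_b}=\int_0^1\E y^{Q_b}\,dy\leq\int_0^1\bigl(1-q_{\min}(1-y)\bigr)^{N_f-1}dy\leq\frac{N_q}{N_f}.
\end{equation*}
By~(G3), $F(0)\leq0$. For $\vartheta\geq0$, Jensen's inequality, (G3), and~(G1) now give
\begin{equation*}
\E e^{\vartheta X}\leq\E\sum_{b=0}^{N_f}\pi_be^{\vartheta F(\varepsilon^{(b)})}
\leq1+N_q\,\E e^{\vartheta F(\varepsilon^{(1)})}\leq(1+N_q)e^{\vartheta^2/2}.
\end{equation*}
Put $\Lambda=\Lambda(N_q)$ and $\vartheta=\theta+\Lambda$. By H\"older's inequality,
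\begin{equation*}
\log\E e^{\theta X}\leq\frac\theta\vartheta\log\E e^{\vartheta X}
\leq\frac{\theta\Lambda^2}{2\vartheta}+\frac{\theta\vartheta}2\leq\theta\Lambda+\frac{\theta^2}2.
\end{equation*}
\end{IEEEproof}

\subsection{Accumulation Through the Warm Start}

In the following proposition, we bound the discounted sum of the residuals in~\eqref{eq:residual}. The proof charges each batch for its selection once, although the batch affects up to $H$ applied inputs.

\begin{proposition}[Accumulated residual]
\label{prop:residual}
In regime~(E) or~(Z), for each $1\leq k\leq N$ there is a random variable $X_k$ such that
\begin{equation}
\sum_{t<k}\rho^{k-1-t}r_t\leq\sigma\Bigl(S+\frac{v\sqrt m}{1-\rho}\Bigr)+X_k\quad\text{on }\{k\leq\tau\},
\label{eq:accumulated}
\end{equation}
and $\log\E e^{\theta X_k}\leq\theta^2\sigma^2v^2/(2(1-\beta))$ for all $\theta\geq0$.
\end{proposition}
\begin{IEEEproof}
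Let $c_t:=\rho^{k-1-t}$ for $0\leq t<k$ and $c_t:=0$ for $t\geq k$. Let $v_i^2:=1+N_e^{-1}\sum_{l=1}^i\lambda^{2l}$, so that $v_0=1$ and $v_{H-1}=v$. With $g\in\R^m$, define the $\F_t$-measurable potential
\begin{equation}
W_t:=\sum_{i=0}^{H-1}c_{t+i}\,\E_g\|\lambda^i\mu_{i\mid t}+\sigma v_ig\|.
\label{eq:potential}
\end{equation}
Fix $t<k$ and write $j:=k-1-t$. For $y\in\R^m$ and $z=(z_1,\ldots,z_{H-1})\in\R^{m(H-1)}$, define
\begin{equation*}
\phi_t(y):=c_t\|\mu_{0\mid t}+y\|,\qquad
\psi_t(z):=\sum_{i=1}^{H-1}c_{t+i}\,\E_g\|\lambda^i(\mu_{i\mid t}+z_i)+\sigma v_{i-1}g\|.
\end{equation*}
Both functions are convex and determined by $\F_t$. The function $\phi_t$ is $\rho^j$-Lipschitz, and $\psi_t$ is $\eta_j$-Lipschitz by the Cauchy--Schwarz inequality. Since $v_{i-1}^2+\lambda^{2i}/N_e=v_i^2$, adding independent Gaussian vectors gives
\begin{equation}
W_t=\E_g\phi_t(\sigma g)+\E_g\psi_t\bigl(\sigma g'/\sqrt{N_e}\bigr).
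\label{eq:potential-mean}
\end{equation}

The function $y\mapsto\E_g\|y+\sigma v_{i-1}g\|$ is convex and even, so multiplying its argument by $\nu_t\in[0,1]$ cannot increase it. Let $\xi_t:=(\xi_{1\mid t},\ldots,\xi_{H-1\mid t})$. Then~\eqref{eq:normal} and $\mu_{H-1\mid t+1}=0$ imply
\begin{equation*}
W_{t+1}\leq\psi_t(\xi_t)+c_{t+H}\,\sigma v\sqrt m.
\end{equation*}
With $D_t:=c_tr_t+\psi_t(\xi_t)-W_t$, this reads $c_tr_t+W_{t+1}-W_t\leq D_t+c_{t+H}\sigma v\sqrt m$. We sum over $t<k$ and use $W_k=0$ and $W_0\leq\sigma v\sqrt m\sum_{i<H}c_i$ to obtain
\begin{equation}
\sum_{t<k}c_tr_t\leq\frac{\sigma v\sqrt m}{1-\rho}+\sum_{t<k}D_t.
\label{eq:telescoped}
\end{equation}

Let $S_j:=\rho^j\Lambda(N_f)+\eta_j\Lambda(N_f/N_e)$ in regime~(E) and $S_j:=\widehat\eta_j\Lambda(N_q)$ in regime~(Z), so that $\sum_jS_j=S$. We claim that, on $\{t<\tau\}$ and for $\theta\geq0$,
\begin{equation}
\log\E[e^{\theta D_t}\mid\F_t]\leq\theta\sigma S_j+\frac{\theta^2\sigma^2}2\Bigl(\rho^{2j}+\frac{\eta_j^2}{N_e}\Bigr).
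\label{eq:one-step}
\end{equation}
Write $\varepsilon_{+\mid t}^{(b)}$ for the entries $1,\ldots,H-1$ of perturbation $b$. In regime~(E), the free part of $\pi_t$ belongs to the set $T$ of Lemma~\ref{lem:ess}, so~\eqref{eq:potential-mean} gives
\begin{equation*}
D_t\leq\Bigl[\max_{0\leq b\leq N_f}\phi_t(\varepsilon_{0\mid t}^{(b)})-\E_g\phi_t(\sigma g)\Bigr]
+\Bigl[\sup_{\pi\in T}\psi_t\Bigl(\sum_b\pi_b\varepsilon_{+\mid t}^{(b)}\Bigr)-\E_g\psi_t\bigl(\sigma g'/\sqrt{N_e}\bigr)\Bigr].
\end{equation*}
The two brackets depend on different entries of the batch, so they are independent given $\F_t$. We apply Lemma~\ref{lem:ess} to the second bracket, and we apply it with effective sample size one to the first. This proves~\eqref{eq:one-step}.

In regime~(Z), we have $N_e=1$. The function $F(y,z):=\phi_t(y)+\psi_t(z)$ is convex and $\widehat\eta_j$-Lipschitz. Convexity of $\psi_t$ gives $D_t\leq\sum_{b=0}^{N_f}\pi_t^{(b)}F(\varepsilon_{\cdot\mid t}^{(b)})-\E_gF(\sigma g)$, and Lemma~\ref{lem:normalizer} proves~\eqref{eq:one-step}.

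Finally, set $X_k:=\sum_{t<k}\one_{\{t<\tau\}}(D_t-\sigma S_{k-1-t})$. On $\{k\leq\tau\}$, all the indicators equal one, and~\eqref{eq:telescoped} gives~\eqref{eq:accumulated}. Since $\{t<\tau\}\in\F_t$ and $D_t$ is $\F_{t+1}$-measurable, successive conditioning in~\eqref{eq:one-step} and the identity in~\eqref{eq:gain-relations} give the exponential bound.
\end{IEEEproof}

\subsection{Closed-Loop Stability and Mission-Level Safety}

In the following theorem, we combine Proposition~\ref{prop:residual} with the certificate. Define
\begin{equation}
R_0:=L\sigma\Bigl(S+\frac{v\sqrt m}{1-\rho}\Bigr)+\frac{\mu_d}{1-\rho},\qquad
R_\delta:=R_0+\frac{s_d\sqrt n+(L\sigma v+s_d)\sqrt{2\log(2N/\delta)}}{\sqrt{1-\beta}},\quad\delta\in(0,1).
\label{eq:radii}
\end{equation}

\begin{theorem}[Tracking at every sample budget]
\label{thm:main}
Consider the plant~\eqref{eq:dyn} and the controller of Section~\ref{sec:method}, with any $N_f\geq1$ and $H\geq1$, in regime~(E) or~(Z). Suppose that Assumptions~\ref{ass:cert} and~\ref{ass:noise}(a) hold.

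\emph{(a) Mean-square bound.} For every $k\leq N$,
\begin{equation}
\bigl(\E[\V_k\one_{\{k\leq\tau\}}]\bigr)^{1/2}
\leq\rho^k(\E\V_0)^{1/2}+\|I_k\|_{L^2}+R_0+\frac{L\sigma v+\sigma_d}{\sqrt{1-\beta}}.
\label{eq:rms}
\end{equation}

\emph{(b) Mission-level tube.} If Assumption~\ref{ass:noise}(b) also holds, then with probability at least $1-\delta$,
\begin{equation}
\sqrt{\V_k}\leq\rho^k\sqrt{\V_0}+I_k+R_\delta\qquad\text{for all }k\leq\min\{\tau,N\}.
\label{eq:tube}
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $\widehat e_k:=M_k^{1/2}e_k$. If $k<\tau$ and $\widehat e_k\neq0$, define
\begin{equation*}
A_k:=M_{k+1}^{1/2}\bigl(f(x_k,u_k^{\fb})-\xb_{k+1}\bigr)\,\widehat e_k^\top/\|\widehat e_k\|^2,
\end{equation*}
and otherwise set $A_k:=0$. This matrix is $\F_k$-measurable. By Assumption~\ref{ass:cert}, $\|A_k\|\leq\rho$, and $A_k\widehat e_k=M_{k+1}^{1/2}(f(x_k,u_k^{\fb})-\xb_{k+1})$ on $\{k<\tau\}$. We separate the centered prediction error by setting
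\begin{equation}
z_0:=0,\qquad z_{k+1}:=A_kz_k+\one_{\{k<\tau\}}\widetilde d_k.
\label{eq:z}
\end{equation}
On $\{k<\tau\}$,
\begin{equation*}
\widehat e_{k+1}-z_{k+1}=A_k(\widehat e_k-z_k)+M_{k+1}^{1/2}\bigl(f(x_k,u_k^\star)-f(x_k,u_k^{\fb})+\bar d_k\bigr).
\end{equation*}
By~\eqref{eq:residual}, the norm of this vector is at most $\rho\|\widehat e_k-z_k\|+L(r_k+\iota_k)+\mu_d$. Iterating and applying Proposition~\ref{prop:residual}, we obtain, for $k\geq1$,
\begin{equation}
\sqrt{\V_k}\leq\rho^k\sqrt{\V_0}+I_k+R_0+LX_k+\|z_k\|\qquad\text{on }\{k\leq\tau\}.
\label{eq:pathwise}
\end{equation}
Both claims are immediate for $k=0$.

Put $\varsigma:=\sigma v/\sqrt{1-\beta}$. The inequality $[y]_+^2\leq4e^{\theta y}/(e\theta)^2$ with $\theta=\sqrt2/\varsigma$ gives $\E[X_k]_+^2\leq2\varsigma^2/e\leq\varsigma^2$. Since $\widetilde d_k$ is centered given $\mathcal H_k$, we have $\E\|z_{k+1}\|^2\leq\beta\,\E\|z_k\|^2+\sigma_d^2$, and hence $\E\|z_k\|^2\leq\sigma_d^2/(1-\beta)$. Minkowski's inequality in~\eqref{eq:pathwise} proves~(a).

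For~(b), let $y:=\log(2N/\delta)$. The Chernoff bound gives $\Pr(X_k>\varsigma\sqrt{2y})\leq e^{-y}$. The Appendix shows that
\begin{equation}
\Pr\Bigl(\|z_k\|>\frac{s_d(\sqrt n+\sqrt{2y})}{\sqrt{1-\beta}}\Bigr)\leq e^{-y}.
\label{eq:z-tail}
\end{equation}
A union bound over these $2N$ events, along with~\eqref{eq:pathwise}, proves~(b).
\end{IEEEproof}

\begin{remark}[Interpretation and scope]
Regime~(E) with $N_e=1$ and~\eqref{eq:gain-relations} give the bound~\eqref{eq:headline}, which involves neither the cost nor the size of $\mathcal U$. A bound of the same form also follows by bounding each stored perturbation separately. That argument has the gain $\sum_{i<H}\lambda^i/(1-\rho)$ in place of $\Gamma$. For $\lambda<1$ and $H\to\infty$, Lemma~\ref{lem:gains} shows that this gain is larger by a factor of at least $(1-\min\{\rho,\lambda\})^{-1/2}$.

If $\E[J_k\mid\F_k]\leq\bar J$ for a free rollout, then Jensen's inequality allows $q_{\min}=e^{-\bar J/\gamma}$ in regime~(Z). This gives $S\leq\Gamma(2\log2+2\bar J/\gamma)^{1/2}$ for every $N_f$, so the bound is polynomial in $\bar J/\gamma$.

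If an intervention has probability at most $p$ at each step and keeps the input within $b_{\mathrm{alt}}$ of $u_k^{\fb}$, then $\|I_k\|_{L^2}\leq Lb_{\mathrm{alt}}\sqrt p/(1-\rho)$. The floor in~\cite{nakka2026} includes $b_{\mathrm{alt}}$ at every step. Theorem~\ref{thm:main} concerns tracking, and it makes no claim that the mission cost is nearly minimized.
\end{remark}

The execution layer of~\cite{nakka2026} uses a barrier $h$, a rate $\alpha\in(0,1]$~\cite{agrawal2017}, and an $\mathcal H_k$-measurable region $\mathcal E_k$. With $t_k$ denoting the sampling instants, we call step $k$ \emph{certified} if
\begin{equation}
\Pr(d_k\in\mathcal E_k\mid\mathcal H_k)\geq1-\delta_k,\qquad
\inf_{d\in\mathcal E_k}h(f(x_k,u_k^\star)+d,t_{k+1})\geq(1-\alpha)h(x_k,t_k).
\label{eq:certified}
\end{equation}
In the following corollary, we replace the hypothesis that the state stays in the domain by an inclusion that can be checked offline.

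\begin{corollary}[Exit probability and safety]
\label{cor:safety}
Under the hypotheses of Theorem~\ref{thm:main}(b), let $x_0$ be deterministic and let $\iota_k\leq\bar\iota$ for all $k$. Suppose that, for $k=0,\ldots,N$,
\begin{equation*}
\mathcal D_k:=\Bigl\{x\ \Big|\ \|x-\xb_k\|_{M_k}\leq\rho^k\sqrt{\V_0}+\frac{L\bar\iota}{1-\rho}+R_\delta\Bigr\}\subseteq\mathcal X_k.
\end{equation*}
Then $\Pr(x_k\in\mathcal D_k\text{ for all }k\leq N)\geq1-\delta$. If, in addition, $h(x_0,t_0)\geq0$ and every step with $x_k\in\mathcal D_k$ and $h(x_k,t_k)\geq0$ is certified, then
\begin{equation*}
\Pr\bigl(x_k\in\mathcal D_k\text{ and }h(x_k,t_k)\geq0\text{ for all }k\leq N\bigr)\geq1-\delta-\sum_{k<N}\delta_k.
\end{equation*}
\end{corollary}
\begin{IEEEproof}
On the event~\eqref{eq:tube}, a finite $\tau$ would give $x_\tau\in\mathcal D_\tau\subseteq\mathcal X_\tau$, which is impossible. This proves the first claim. By~\eqref{eq:certified}, the event that $x_k\in\mathcal D_k$, $h(x_k,t_k)\geq0$, and $h(x_{k+1},t_{k+1})<0$ has probability at most $\delta_k$. A union bound, as in~\cite[Proposition~4]{nakka2026}, proves the second claim.
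\end{IEEEproof}

Thus the backup and the quantile regions are needed only inside the tube, and a constraint that the whole tube satisfies needs neither. The radius grows as $\sqrt{\log(N/\delta)}$, while the Markov margin of~\cite{nakka2026} with a uniform risk allocation grows as $\sqrt{N/\delta}$.

\subsection{The Population Bound Without a Minimum Budget}

When the population input is known to be very close to the feedback input, for example under tight residual clipping, a bound of the type in~\cite{nakka2026} can be smaller than~\eqref{eq:rms}. We strengthen that bound as well, using the second-moment argument for self-normalized importance sampling in~\cite{agapiou2017}.

Fix a step and condition on $\F_k$. For MPPI weights, write
\begin{equation*}
u_k^{\mathrm{avg}}=\frac{Y_0+\widehat Y}{Z_0+\widehat Z},\qquad u_k^\circ:=\frac{Y_0+Y}{Z_0+Z}.
\end{equation*}
Here $\widehat Y$ and $\widehat Z$ are the averages of $q^{(b)}u_k^{(b)}$ and $q^{(b)}:=q_k(\varepsilon_{\cdot\mid k}^{(b)})$ over the free rollouts, $Y$ and $Z$ are their means, and $Y_0$ and $Z_0\geq0$ are the deterministic anchor terms. Assumptions~6--8 of~\cite{nakka2026} state that $Z\geq q_{\min}>0$, that $\|u_k^\circ-u_k^{\fb}\|\leq\kappa_\pi\|e_k\|+b_\pi$, and that every fallback is within $b_{\mathrm{alt}}$ of $u_k^{\fb}$. Let $b_\star:=\max\{b_\pi,b_{\mathrm{alt}}\}$, $u_{\max}:=\max_{u\in\mathcal U}\|u\|$, and $\rho_{\mathrm{cl}}:=\rho+L\kappa_\pi/\sqrt{\underline m}$, where $M_k\succeq\underline mI\succ0$.

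\begin{proposition}[Population recursion]
\label{prop:population}
Under these three conditions and Assumptions~\ref{ass:cert} and~\ref{ass:noise}(a), for every $N_f\geq1$ and on $\{k<\tau\}$,
\begin{equation}
\E[\V_{k+1}\mid\F_k]\leq\Bigl(\rho_{\mathrm{cl}}\sqrt{\V_k}+Lb_\star+\frac{2Lu_{\max}}{\sqrt{N_fq_{\min}}}+\mu_d\Bigr)^2+\sigma_d^2.
\label{eq:population}
\end{equation}
\end{proposition}
\begin{IEEEproof}
We have $(Z_0+Z)(u_k^{\mathrm{avg}}-u_k^\circ)=(\widehat Y-Y)-u_k^{\mathrm{avg}}(\widehat Z-Z)$. Since $(q^{(b)})^2\leq q^{(b)}$, each of the two terms on the right has conditional RMS norm at most $u_{\max}\sqrt{Z/N_f}$. Hence $\Delta:=\|u_k^{\mathrm{avg}}-u_k^\circ\|$ satisfies $\E[\Delta^2\mid\F_k]\leq4u_{\max}^2/(N_fq_{\min})$. In every branch, $\|u_k^\star-u_k^{\fb}\|\leq\kappa_\pi\|e_k\|+b_\star+\Delta$. Therefore, $\E[\V_{k+1}\mid\mathcal H_k]\leq(\rho_{\mathrm{cl}}\sqrt{\V_k}+Lb_\star+L\Delta+\mu_d)^2+\sigma_d^2$, and the conditional Minkowski inequality gives~\eqref{eq:population}.
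\end{IEEEproof}

The proof uses only that the free pairs $(q^{(b)},u_k^{(b)})\in(0,1]\times\mathcal U$ are conditionally i.i.d., so it also covers clipped residuals. The squared sampling error in~\cite[Theorem~1]{nakka2026} exceeds $8mu_{\max}^2\log(4m/\eta_s)/(N_fq_{\min}^2)$, which exceeds $4u_{\max}^2/(N_fq_{\min})$. Three applications of Young's inequality to~\eqref{eq:population} therefore give the recursion of that theorem.

\subsection{Sample Budget Required for Avoidance}

The dependence of maneuver discovery on the budget is studied by simulation in~\cite{nakka2026}. Since our tube holds for all costs, it also limits the maneuvers that any cost can produce.

\begin{corollary}[Necessary budget]
\label{cor:budget}
Suppose that Assumptions~\ref{ass:cert} and~\ref{ass:noise} hold and $e_0=0$. Let $R_\delta':=R_\delta-L\sigma S$, evaluated in regime~(E) with $N_e=1$; this number does not depend on $N_f$. Suppose that, with probability greater than $\delta$, the controller reaches $\sqrt{\V_k}\geq D$ at some $k\leq\min\{\tau,N\}$ having applied only weighted inputs and non-backup candidates. Then
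\begin{equation*}
N_f+1\geq\exp\left(\frac{[D-R'_\delta]_+^2}{2L^2\sigma^2\bigl(\Gamma_\mu+(1-\rho)^{-1}\bigr)^2}\right).
\end{equation*}
\end{corollary}
\begin{IEEEproof}
The stated event intersects the event~\eqref{eq:tube}, and $I_k=0$ at the step in question. Hence $D\leq R_\delta'+L\sigma(\Gamma_\mu+(1-\rho)^{-1})\Lambda(N_f)$, which we solve for $N_f$.
\end{IEEEproof}

\section{Worst-Case Studies}
\label{sec:examples}

In this section, we show on three examples that the sampling terms of Theorem~\ref{thm:main} are optimal. A fourth example compares our bound with that of~\cite{nakka2026}.

Fix $(\rho,L,\sigma,\lambda,H,m,N_f)$ and a regime. Call an instance \emph{undisturbed} if it satisfies the hypotheses of Theorem~\ref{thm:main} with $e_0=0$, $d_k\equiv0$, $\iota_k\equiv0$, and $\tau=\infty$. Let $R^\star$ be the supremum of $(\E\V_k)^{1/2}$ over all undisturbed instances, all mission lengths, and all $k$. By~\eqref{eq:rms},
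\begin{equation*}
R^\star\leq\overline R:=L\sigma\Bigl(S+\frac{v\sqrt m}{1-\rho}+\frac v{\sqrt{1-\beta}}\Bigr).
\end{equation*}
Let $\Theta_j$ be the expected average of the $j$ largest among $N_f$ independent standard normal variables. Let $\chi_j:=\E\|g\|$ for $g\in\R^j$, with $\chi_0:=0$, and let $g_1$ be a standard normal variable.

\begin{theorem}[Matching lower bounds]
\label{thm:lower}
In parts~(a) and~(b), consider either regime~(Z) with $q_{\min}=0$ and $\underline S:=\Gamma\Theta_1$, or regime~(E) with an integer $N_e$ and $\underline S:=\Theta_1/(1-\rho)+\Gamma_\mu\Theta_{N_e}$.

\emph{(a) Mean-square error.} We have
\begin{equation}
R^\star\geq L\sigma\Bigl(\underline S^2+\frac{v^2\chi_{m-1}^2}{(1-\rho)^2}\Bigr)^{1/2}.
\label{eq:lower}
\end{equation}
There is an absolute constant $c>0$ such that $R^\star\geq c\overline R$ whenever $N_f\geq2N_e$. Moreover, $R^\star/\overline R\to1$ as $N_f/N_e\to\infty$ or as $m\to\infty$, with the other parameters fixed.

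\emph{(b) Tail.} For every $y\geq0$, the supremum of $\Pr(\sqrt{\V_k}>y)$ over the same instances and times is at least $\Pr(L\sigma vg_1/\sqrt{1-\beta}>y)$.

\emph{(c) Normalizer.} In regime~(Z) with $q_{\min}\in(0,1/2)$, let $y_q$ satisfy $\Pr(g_1\geq y_q)=q_{\min}$. Then $\liminf_{N_f\to\infty}R^\star\geq L\sigma\Gamma y_q$. Hence $\liminf_{N_f\to\infty}R^\star/\overline R$ tends to one as $q_{\min}\to0$.
\end{theorem}

We construct the instances first and then complete the proof.

\subsection{Setup}

Fix $k=N$, and let $c_t$ be as in the proof of Proposition~\ref{prop:residual}. For an integer $P\geq1$, consider the smooth scalar plant
\begin{equation}
f(x,u)=\rho x+L\bigl(\sqrt{\|u\|^2+P^{-2}}-P^{-1}\bigr),\qquad\mathcal U=[-P,P]^m,
\label{eq:hard-plant}
\end{equation}
with the zero reference, $x_0=0$, $M_t=1$, $K_t=0$, and $\Sigma_{i\mid t}=\sigma^2I$. Assumption~\ref{ass:cert} holds with $\mathcal X_t=\R$. We split each input vector as $u=(u',u'')\in\R\times\R^{m-1}$.

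We use the same perturbations for every $P$. For a fixed realization, all the warm-start entries are bounded by $H\max\|\varepsilon_{i\mid t}^{(b)}\|$. Thus the states of the plant and of the rollouts are bounded uniformly in $P$, and no input is saturated when $P$ is large.

In each example, the anchor weights vanish as $P\to\infty$ and the free weights converge. Let $\widehat\varepsilon_{0\mid t}$ be the limiting perturbation applied at step $t$, and let $\widehat\varepsilon_{i\mid t}$, $i\geq1$, be the limiting weighted perturbations that are stored. By~\eqref{eq:normal}, almost surely,
\begin{equation*}
x_k\to x_k^\infty:=L\sum_{t<k}c_t\|a_t\|,\qquad a_t:=\sum_{i=0}^{\min\{t,H-1\}}\lambda^i\widehat\varepsilon_{i\mid t-i}.
\end{equation*}
The triangle inequality in $\R^2$ gives
\begin{equation}
x_k^\infty\geq L\sqrt{U_1^2+U_2^2},\qquad
U_1:=\sum_{t<k}c_ta_t'=\sum_{t<k}\sum_{i=0}^{H-1}c_{t+i}\lambda^i\widehat\varepsilon_{i\mid t}^{\,\prime},\qquad
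U_2:=\sum_{t<k}c_t\|a_t''\|.
\label{eq:U}
\end{equation}
By Fatou's lemma, lower bounds on $\E(x_k^\infty)^2$ and $\Pr(x_k^\infty>y)$ are lower bounds on the corresponding suprema over $P$. We use the independent standard normal scores
\begin{equation*}
G_t^{(b)}:=\frac1{\sigma\widehat\eta_{k-1-t}}\sum_{i=0}^{H-1}c_{t+i}\lambda^i\bigl(\varepsilon_{i\mid t}^{(b)}\bigr)',\qquad t<k,\quad1\leq b\leq N_f.
\end{equation*}

\subsection{Example 1: MPPI Weights With a Directional Cost}

We use MPPI weights with $\gamma=1$ and always apply the weighted input. The rollout cost is the quadratic tracking cost plus the nonnegative stage cost
\begin{equation*}
P\lambda^jc_j(P-u')+P^2\one_{\{u=0\}}
\end{equation*}
for an input $u$ predicted for time $j$. This is the CS-MPC objective with a time-dependent mission cost.

Both anchors have a zero last input, while almost surely no free rollout has a zero input. The anchor costs therefore exceed the free costs by at least $P^2-O(P)$. Up to a term common to the batch, free rollout $b$ at step $t$ has the cost $-P\lambda^t\sigma\widehat\eta_{k-1-t}G_t^{(b)}+O(1)$. The weights converge to the point mass on the almost surely unique maximizer of $G_t^{(b)}$, so that
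\begin{equation}
U_1=\sigma\sum_{t<k}\widehat\eta_{k-1-t}\max_bG_t^{(b)}.
\label{eq:ex1}
\end{equation}

\subsection{Example 2: Elite Weights With a Sampled Fallback}

At step $t$, we give the weight $1/N_e$ to each of the $N_e$ free rollouts with the largest values of $\sum_{i\geq1}c_{t+i}\lambda^i(\varepsilon_{i\mid t}^{(b)})'$, breaking ties by index. The execution layer applies the free candidate with the largest $(\varepsilon_{0\mid t}^{(b)})'$. This controller is in regime~(E) with $\iota_t=0$, and
\begin{equation}
\E U_1=\sigma\sum_{j<k}\bigl(\rho^j\Theta_1+\eta_j\Theta_{N_e}\bigr).
\label{eq:ex2}
\end{equation}

\subsection{Example 3: MPPI Weights With a Threshold Cost}

We use $\gamma=1$ and apply the weighted input. A free rollout has cost zero if $G_t^{(b)}\geq y_q$. All other rollouts, including the anchors, have cost $P$. The normalizer is at least $q_{\min}$. With probability $(1-(1-q_{\min})^{N_f})^k$, every batch contains a rollout of cost zero. On this event, the limiting weights are uniform on those rollouts, \eqref{eq:U} applies, and
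\begin{equation}
U_1\geq\sigma y_q\sum_{j<k}\widehat\eta_j.
\label{eq:ex3}
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
We use Example~1 for regime~(Z) and Example~2 for regime~(E). By~\eqref{eq:ex1} and~\eqref{eq:ex2}, $\E U_1\to\sigma\underline S$ as $k\to\infty$. The limiting selections depend only on the first coordinates of the perturbations. Conditioning on these coordinates shows that $a_t''\sim\mathcal N(0,\sigma^2v^2I_{m-1})$ for $t\geq H-1$. Thus $\E U_2\to\sigma v\chi_{m-1}/(1-\rho)$, and~\eqref{eq:U} gives~\eqref{eq:lower}.

The expected maximum of $j$ standard normal variables is positive for $j\geq2$ and is asymptotic to $\sqrt{2\log j}$. By forming $N_e$ disjoint groups, we see that $\Theta_{N_e}$ is at least this expected maximum for $j=\lfloor N_f/N_e\rfloor$. Hence $\underline S/S$ is bounded below by an absolute positive constant for $N_f\geq2N_e$, and its lower limit is at least one as $N_f/N_e\to\infty$. Since $\Lambda(1)>1$, Lemma~\ref{lem:gains} gives $v/(1-\rho)\leq\Gamma\leq S$, so that
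\begin{equation*}
\overline R\leq L\sigma\Bigl(3S+\frac{v\sqrt{m-1}}{1-\rho}\Bigr).
\end{equation*}
Together with $\chi_j\geq\sqrt{2j/\pi}$, this proves $R^\star\geq c\overline R$. As $N_f/N_e\to\infty$, we have $\overline R\sim L\sigma S$. As $m\to\infty$, we have $\overline R\sim L\sigma v\sqrt m/(1-\rho)$ and $\chi_{m-1}\sim\sqrt m$. This proves~(a).

For~(b), replace each maximum in $U_1$ by the value for the first free rollout, and each elite average by the average over the first $N_e$ free rollouts. This does not increase $U_1$. The result is a centered Gaussian variable with variance $\sigma^2\sum_{j<k}(\rho^{2j}+\eta_j^2/N_e)$, which tends to $\sigma^2v^2/(1-\beta)$ as $k\to\infty$. Since $x_k^\infty\geq LU_1$, part~(b) follows.

For~(c), apply Fatou's lemma on the event in Example~3, use~\eqref{eq:ex3}, and let $N_f\to\infty$ and then $k\to\infty$. The last claim follows from $y_q\sim\Lambda(1/q_{\min})$ as $q_{\min}\to0$.
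\end{IEEEproof}

In particular, more rollouts can increase the tracking error, because they let the mission cost steer further. No bound that is uniform over the costs and the input sets can stay bounded as $N_f\to\infty$.

\subsection{Example 4: Comparison With the Population Bound}

Consider $x_{k+1}=\rho x_k+u_k$ with $\mathcal U=[-1,1]$, $x_0=0$, the zero reference, $M_k=1$, $K_k=0$, $H=2$, and $N\geq2$. We use MPPI weights with the quadratic tracking cost only, the sampling variance $\sigma^2$, no clipping, and no fallback. All the states lie within $1/(1-\rho)$ of zero. The rollout costs are therefore bounded by a constant $\bar J$ that depends on neither $\sigma$ nor $N_f$. Theorem~\ref{thm:main} in regime~(Z) gives, for all $k$ and $N_f$,
\begin{equation}
(\E x_k^2)^{1/2}\leq\sigma\Gamma\bigl(2+\Lambda(e^{\bar J/\gamma})\bigr).
\label{eq:ex4}
\end{equation}

Suppose that the hypotheses of~\cite[Theorem~1]{nakka2026} hold for some constants. The minimum budget implies $N_fq_{\min}>2$. For every $\epsilon>0$, with positive probability all the free perturbations satisfy $|\varepsilon_{0\mid0}^{(b)}|\leq\epsilon$ and $\varepsilon_{1\mid0}^{(b)}\geq1/\epsilon$. The free weights sum to at least $e^{-\bar J/\gamma}/3$. On this event, we thus have $|x_1|\leq\epsilon$ and $\mu_{0\mid1}\geq\lambda e^{-\bar J/\gamma}/(3\epsilon)$. For small $\epsilon$, the first input of the mean anchor at step~1 equals one, so that
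\begin{equation*}
1-u_1^\circ\leq\frac{1+2N_f\Pr\bigl(\mu_{0\mid1}+\varepsilon^{(1)}_{0\mid1}<1\mid\F_1\bigr)}{N_fq_{\min}}.
\end{equation*}
The right-hand side is below $1/2$ when $\epsilon$ is small enough. Hence $\kappa_\pi\epsilon+b_\pi\geq1/2$ for all small $\epsilon$, which forces $b_\pi\geq1/2$.

For every admissible Young parameter $\eta_u>0$, the steady-state mean-square floor in~\cite[Theorem~1]{nakka2026} is then at least
\begin{equation*}
\frac{(1+\eta_u^{-1})b_\pi^2}{1-(1+\eta_u)\rho^2}\geq\frac{b_\pi^2}{(1-\rho)^2}\geq\frac1{4(1-\rho)^2},
\end{equation*}
where the first expression is minimized at $1+\eta_u=1/\rho$. Its square root is at least half of the trivial bound $1/(1-\rho)$ for every $\sigma>0$ and every admissible budget. In contrast, \eqref{eq:ex4} tends to zero linearly in $\sigma$.

\section{Conclusion}
\label{sec:conclusion}

We bound the tracking error of CS-MPC, with Gaussian sampling and a zero-padded warm start, for every cost and every sample budget. The bound holds until the first exit from the certified domain, keeps the nominal contraction rate, and needs no hypothesis on the population input. For sub-Gaussian prediction errors and bounded interventions, it controls the exit probability whenever the resulting tube lies in the domain. Safety with respect to constraints that cut through the tube still relies on a certified input at each step.

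The cost-independent sampling term is optimal up to an absolute constant for $N_f\geq2$, and its leading constants are exact for large budgets and for large input dimensions. These are worst-case statements, and a particular plant or cost can admit a smaller error.

\appendix[Tail Bound for the Centered Prediction Error]

In this appendix, we prove~\eqref{eq:z-tail} using the averaged moment generating function of~\cite{liu2024} and the Gaussian mixture argument of~\cite{hsu2012}. If $s_d=0$, then $z_k=0$, so we assume $s_d>0$ and put $\bar s:=s_d/\sqrt{1-\beta}$.

Let $\zeta$ be uniform on the unit sphere of $\R^n$ and independent of everything else, and let $\Psi(y):=\E e^{y\zeta_1}$. The function $\Psi$ is nondecreasing on $[0,\infty)$, and $\Psi(a\|z\|)=\E_\zeta e^{a\zeta^\top z}$ for $a\geq0$. By~\eqref{eq:z} and Assumption~\ref{ass:noise}(b),
\begin{equation*}
\E[\Psi(a\|z_{k+1}\|)\mid\mathcal H_k]\leq e^{a^2s_d^2/2}\Psi(a\|A_kz_k\|)\leq e^{a^2s_d^2/2}\Psi(a\rho\|z_k\|).
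\end{equation*}
Induction gives $\E\Psi(a\|z_k\|)\leq e^{a^2\bar s^2/2}$ for all $a\geq0$. For $\theta\in[0,1/2)$, take $a=\sqrt{2\theta}\,\|g\|/\bar s$ with $g\in\R^n$ and average over $g$. Since $\|g\|\zeta$ is standard Gaussian,
\begin{equation*}
\E e^{\theta\|z_k\|^2/\bar s^2}\leq\E e^{\theta\|g\|^2}=(1-2\theta)^{-n/2}.
\end{equation*}
For $\kappa\geq1$, Markov's inequality with $\theta=(1-\kappa^{-2})/2$ and the bound $\log\kappa\leq\kappa-1$ give
\begin{equation*}
\Pr(\|z_k\|>\kappa\bar s\sqrt n)\leq e^{-n(\kappa^2-1-2\log\kappa)/2}\leq e^{-n(\kappa-1)^2/2}.
\end{equation*}
The choice $\kappa=1+\sqrt{2y/n}$ proves~\eqref{eq:z-tail}.

\end{document}
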